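# Tight bounds on learning random rectifier networks of any width and depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep ReLU networks are hard to learn in the worst case, but random ones may be easier. The known polynomial-time approximation scheme for random networks needs constant depth, wide layers and Gaussian weights, and its exponent is doubly exponential in the depth. We show that a random ReLU network on $d$ inputs can be learned to expected error $\varepsilon$ in time $d^{O(1/\varepsilon^2)}$, whatever its width and depth. This holds for the output and for its sign. With Gaussian weights, the data may follow any distribution on $\mathbb R^d$. With independent symmetric weights, they may follow any distribution on the Boolean cube. With Gaussian or uniform Boolean data, an adversary may choose all the weights, provided each neuron then receives one random sign. The proof flips signs to compare the network with an affine one whose neurons die at random. We also prove that $d^{\Omega(1/\varepsilon^2)}$ examples are necessary, even under He initialization, so the exponent is optimal up to a constant factor.

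**Keywords:** ReLU networks, average-case learning, neuron death, noise stability, sample complexity

## 1 Introduction

Few families of deep networks are known to be efficiently learnable by any algorithm. Polynomial-time results mostly concern one hidden layer, as in recent work on positive output weights [24]. The algorithm of Chen et al. allows more layers, but is exponential in the number of neurons [4]. Under cryptographic assumptions, depth three is already hard, even with Gaussian data and slightly perturbed weights [7]. Daniely, Srebro and Vardi therefore asked whether *random* networks can be learned efficiently [7].

The same authors gave what is, to our knowledge, the best general answer [8]. They considered Gaussian networks of constant depth $i$, with a Lipschitz activation and sufficiently wide layers. For any data distribution on a sphere, they learn the output to expected absolute error $\varepsilon$, in time polynomial in the network size with an exponent of order $(C/\varepsilon)^{(i-1)2^{i-1}}$. This leaves open whether an approximation scheme exists for growing depth or small width, and whether the two-layer exponent $\varepsilon^{-2}$ persists with more layers.

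Earlier evidence points both ways. With sign or centered activations, random networks of depth $\omega(\log d)$ are hard for statistical query algorithms [1, 10], and deep sign networks are noise sensitive [16]. Random ReLU classifiers appear much simpler, although the proofs of this take the width to infinity [11, 21].

We settle these questions for ReLU networks, using an idea from the study of neuron death. Rister and Rubin observed that negating a neuron's parameters exchanges its living and dead inputs without changing a symmetric parameter distribution [23]. This gives the exact probability that one input survives a network of any size. Learning requires control of two inputs at once, and their deaths are dependent. We show that this dependence can only help: a random ReLU network separates two inputs no more often than one in which each neuron is either dead everywhere or alive everywhere. The latter network is affine, so width and depth drop out of the problem.

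We obtain the following results:

1. a comparison between random ReLU networks and random affine functions, valid for arbitrary weight magnitudes,
2. a learner with cost $d^{O(1/\varepsilon^2)}$ for regression and classification, with an extension to arbitrary label noise,
3. a matching unconditional lower bound, and
4. a proof that no size-independent guarantee survives if the random signs are biased.

## 2 Preliminary definitions

A **network** with $N$ neurons and input $x\in\mathbb R^d$, $d\ge2$, is defined by
$$t_j(x)=b_j+a_j\cdot x+\sum_{i<j}w_{ji}z_i(x),\qquad z_j(x)=\max\{t_j(x),0\},\tag{1}$$
with output $F(x)=t_{N+1}(x)$. Its parameters are denoted $\theta$. Layered networks, with or without skip connections, arise by setting some parameters to zero. We put $\operatorname{sgn}t=1$ for $t>0$ and $\operatorname{sgn}t=-1$ otherwise. A level $s$ **separates** two numbers if exactly one of them exceeds $s$.

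To **flip** neuron $j\le N$ is to negate its bias and all its incoming and outgoing weights. A random $\theta$ is **flip-symmetric** if no flip changes its distribution.

We treat two kinds of data together.

- In the **Boolean case**, the data distribution $\mathcal D$ is supported on $\Omega=\{\pm1\}^d$, and $\mathcal G$ is the group of coordinate sign changes.
- In the **Euclidean case**, $\mathcal D$ is a distribution on $\mathbb R^d$, $\Omega$ is the unit sphere, and $\mathcal G$ is the orthogonal group.

In both cases we write $x=ru$, with **radius** $r\ge0$ and **direction** $u\in\Omega$. Thus $r=1$ in the Boolean case. If $x=0$, we draw $u$ uniformly. An element $O\in\mathcal G$ acts on $\theta$ by replacing every $a_j$ with $Oa_j$, so that $F_{O\theta}(Ox)=F_\theta(x)$.

**Assumption 2.1.** The parameters are flip-symmetric. The inputs are IID from $\mathcal D$ and independent of $\theta$. At least one of $\mathcal D$ and the distribution of $\theta$ is invariant under $\mathcal G$.

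The assumption covers three models, each at every width and depth:

- The parameters are independent and symmetric, as in [23], and $\mathcal D$ is any distribution on the cube.
- The parameters are independent and symmetric, each $a_j$ is an isotropic Gaussian vector or zero, and $\mathcal D$ is any distribution on $\mathbb R^d$. This includes the scalar-output ReLU networks of [8].
- An adversary chooses $\theta$, each neuron is flipped on an independent fair coin, and $\mathcal D$ is standard Gaussian or uniform on the cube.

The independence requirement matters, since learning becomes hard when $\mathcal D$ may depend on the weights [9]. As in [8], errors are averaged over the network, the training data and a fresh test input. Running times count operations on real numbers.

## 3 Sign flipping and dead neurons

Fix $\theta$ and $\xi\in\{\pm1\}^N$. We define two functions by changing the rule for $z_j$ in equation (1):
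$$F_\xi:\quad z_j=\tfrac12\big(t_j+\xi_j|t_j|\big),\qquad\qquad A_\xi:\quad z_j=\tfrac12\big(t_j+\xi_jt_j\big).$$
In $F_\xi$, a neuron computes $\max\{t_j,0\}$ or $\min\{t_j,0\}$. In $A_\xi$, it either transmits every input or kills every input, so $A_\xi$ is affine.

Flipping the neurons with $\xi_j=-1$ produces an ordinary network that computes $F_\xi$. Indeed, let $t_j,z_j$ be the values in $F_\xi$. By induction, neuron $j$ of the flipped network receives $\xi_jt_j$ and emits $\max\{\xi_jt_j,0\}=\xi_jz_j$. Its outgoing weights then cancel the factor $\xi_j$.

**Theorem 3.1.** *Fix $\theta$ and $x,y\in\mathbb R^d$, and let $\xi$ be uniform. Then $F_\xi(x)$ and $A_\xi(x)$ have the same distribution. Moreover, for every non-decreasing $\psi:\mathbb R\to\mathbb R$,*
$$\mathbb E\big[\psi(F_\xi(x))-\psi(F_\xi(y))\big]^2\le\mathbb E\big[\psi(A_\xi(x))-\psi(A_\xi(y))\big]^2.\tag{2}$$

*Proof.* Let $H_j$ use the rule of $F_\xi$ in neurons $1,\dots,j$ and the rule of $A_\xi$ in the others. Then $H_N=F_\xi$ and $H_0=A_\xi$, so it suffices to compare $H_j$ with $H_{j-1}$.

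Condition on all signs except $\xi_j$. The two networks agree before neuron $j$, so they share the function $t_j$. They also agree after neuron $j$, where every neuron is linear. Hence $z_j$ enters both outputs with the same coefficient, which does not depend on the input. There are therefore a function $h$ and a constant $c$, neither depending on $\xi_j$, such that
$$H_j=h+\xi_jc|t_j|,\qquad H_{j-1}=h+\xi_jct_j.$$
Thus $H_{j-1}$ is equally likely to be either of the functions $P_\pm=h\pm ct_j$, while $H_j$ is equally likely to be $\max\{P_+,P_-\}$ or $\min\{P_+,P_-\}$.

At one input these are the same two values, which proves the first claim. At two inputs, $H_j$ matches the larger value at $x$ with the larger value at $y$, and $\psi$ preserves this order. Matching in order minimizes the sum of squared differences, because for $\alpha\ge\alpha'$ and $\beta\ge\beta'$,
$$(\alpha-\beta')^2+(\alpha'-\beta)^2-(\alpha-\beta)^2-(\alpha'-\beta')^2=2(\alpha-\alpha')(\beta-\beta')\ge0.$$
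Averaging over the remaining signs gives (2). ∎

The first claim is a form of the one-point symmetry in [23], and Hanin and Nica proved a similar identity for the Jacobian [14]. Replacing one term at a time follows the proof of the contraction principle [19].

From now on, $\theta$ is flip-symmetric and $\xi$ is uniform and independent of it. The random functions $F$ and $F_\xi$ then have the same distribution. So Theorem 3.1 compares $F$ itself with a random affine function, which we write as $A(x)=v\cdot x+v_0$. Taking $\psi$ to be the indicator of $(s,\infty)$ gives
$$P\big(s\text{ separates }F(x),F(y)\big)\le P\big(s\text{ separates }A(x),A(y)\big).\tag{3}$$

## 4 Upper bound

Halfspaces are stable under input noise, and inequality (3) passes this property to the network. Stable functions are close to polynomials of low degree, a route to learning due to Klivans et al. [18]. We first construct these polynomials for the uniform measure on $\Omega$, then transfer them to $\mathcal D$.

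### 4.1 Approximation under the uniform measure

Norms in this subsection use the uniform probability measure on $\Omega$. Every $g\in L^2(\Omega)$ has an orthogonal expansion $g=\sum_jg^{(j)}$, where $g^{(j)}$ is a homogeneous multilinear polynomial or a spherical harmonic of degree $j$. Let $\Pi$ be the projection onto degrees at most $k$.

For $0\le\rho<1$, define a pair $(U,U')$ of uniform points of $\Omega$ as follows. On the cube, $U'$ reverses each coordinate of $U$ independently with probability $(1-\rho)/2$. On the sphere, $U'$ has the Poisson density $(1-\rho^2)/|\rho U-U'|^d$ given $U$. In both cases the operator $T_\rho g(u)=\mathbb E[g(U')\mid U=u]$ multiplies $g^{(j)}$ by $\rho^j$. Consequently,
$$\tfrac12\,\mathbb E\big[g(U)-g(U')\big]^2=\sum_j(1-\rho^j)\|g^{(j)}\|_2^2.\tag{4}$$

The next lemma is known, and its Boolean case is due to Peres [22]. We include a proof to fix the constant.

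**Lemma 4.1.** *Let $q\ge2$ be an integer and $\rho=1-2/q$. Every affine function $\ell$ satisfies $P(\operatorname{sgn}\ell(U)\ne\operatorname{sgn}\ell(U'))\le q^{-1/2}$.*

*Proof.* On the cube, assign the coordinates independently and uniformly to $q$ blocks. Start from a uniform point and multiply block $i$ by an independent uniform sign $\eta_i$ to obtain $U$. Reverse one uniformly chosen $\eta_i$ to obtain $U'$. This pair has the required distribution.

Given the starting point and the blocks, $g(\eta)=\operatorname{sgn}\ell(U)$ is increasing or decreasing in each $\eta_i$. Reversing $\eta_i$ therefore changes it with probability $|\mathbb E[g(\eta)\eta_i]|$. By Bessel's inequality the squares of these $q$ numbers sum to at most one, so their average is at most $q^{-1/2}$.

On the sphere, condition on the great circle through $U,U'$ and on the angle $\alpha$ between them. The position of the pair on this circle is uniform. The set $\{\ell>0\}$ meets the circle in an arc, so the signs differ with probability at most $\alpha/\pi\le|U-U'|/2$. Finally, $\mathbb E|U-U'|^2=2-2\rho=4/q$. ∎

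Fix $B>0$ and let $\operatorname{clip}$ be the projection of $\mathbb R$ onto $[-B,B]$. For $t\ge0$ and $u\in\Omega$, define
$$g_t(u)=\operatorname{sgn}F(tu),\qquad f_t(u)=\operatorname{clip}F(tu).$$
Also put $\gamma=\mathbb E(v\cdot U)^2$, with $U$ independent of $v$.

**Lemma 4.2.** *For integers $k,q\ge2$,*
$$\begin{aligned}
\mathbb E\|g_t-\Pi g_t\|_2^2&\le3/\sqrt k,\\
\mathbb E\|f_t-\Pi f_t\|_2^2&\le t^2\gamma/k,\\
\mathbb E\|g_t-\Pi T_{1-2/q}\,g_t\|_1&\le2/\sqrt q+e^{-2k/q}.
\end{aligned}$$

*Proof.* With $\rho=1-2/q$, inequality (3) and Lemma 4.1 give
$$P\big(g_t(U)\ne g_t(U')\big)\le q^{-1/2}.\tag{5}$$
For the first bound, take $q=k$. The expectation of (4) for $g_t$ is then at most $2/\sqrt k$, and $1-\rho^j\ge1-e^{-2}>2/3$ for $j>k$.

For the second, use that clipping is 1-Lipschitz and apply (2) with $\psi$ the identity. For every $\rho$,
$$\sum_j(1-\rho^j)\,\mathbb E\|f_t^{(j)}\|_2^2\le\tfrac12\,\mathbb E\big[A(tU)-A(tU')\big]^2=(1-\rho)t^2\gamma.$$
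Divide by $1-\rho$ and let $\rho\uparrow1$. Monotone convergence gives $\sum_jj\,\mathbb E\|f_t^{(j)}\|_2^2\le t^2\gamma$, which implies the bound.

For the third, we smooth before truncating, as in [12]. With $\rho=1-2/q$, inequality (5) gives
$$\mathbb E\|g_t-T_\rho g_t\|_1\le\mathbb E|g_t(U)-g_t(U')|\le2/\sqrt q.$$
Since $\|g_t\|_2=1$, we also have $\|T_\rho g_t-\Pi T_\rho g_t\|_2\le\rho^k\le e^{-2k/q}$. ∎

### 4.2 Approximation under the data distribution

The data need not have uniform directions, and they may have infinitely many radii. Symmetry resolves the first difficulty. Suppose $H\ge0$ satisfies $H(O\theta,r,Ou)=H(\theta,r,u)$ for all $O\in\mathcal G$. Under Assumption 2.1, with $ru\sim\mathcal D$,
$$\mathbb E\,H(\theta,r,u)=\mathbb E\,H(\theta,r,U),\tag{6}$$
where $U$ is uniform and independent of $(\theta,r)$. If $\mathcal D$ is invariant, $u$ already has this distribution. If the distribution of $\theta$ is invariant, apply an independent uniform $O\in\mathcal G$. Then $(O\theta,r,Ou)$ is distributed as $(\theta,r,U)$.

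For the second difficulty, draw $K\ge1$ additional inputs. Let $\mathcal R$ consist of their radii and zero. Let $\tilde r$ be the largest element of $\mathcal R$ not exceeding $r$. Rounding the radius in this way rarely changes a label.

**Lemma 4.3.** *For a fresh input $ru$ and any level $s$,*
$$P\big(s\text{ separates }F(ru),F(\tilde ru)\big)\le\frac1{K+1}.$$

*Proof.* By (6), applied conditionally on $\mathcal R$, we may replace $u$ with $U$. Sort all $K+1$ radii as $r_1\le\dots\le r_{K+1}$, breaking ties at random, and put $r_0=0$. Given the sorted values, the rank $J$ of the fresh radius is uniform. Either $\tilde r=r_J$, in which case there is no separation, or $\tilde r=r_{J-1}$. By (3), the probability is at most
$$\frac1{K+1}\,\mathbb E\sum_{j=1}^{K+1}\mathbf 1\big\{s\text{ separates }A(r_{j-1}U),A(r_jU)\big\}.$$
An affine function is monotone along a ray, so the sum is at most one. ∎

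Let $V$ be the span of the functions $\mathbf 1\{\tilde r=t\}\,u^\alpha$, where $t\in\mathcal R$ and $u^\alpha$ is a monomial of degree at most $k$. The learner can construct $V$ without knowing the network. This space contains the constants, and its dimension is at most
$$\Delta=(K+1)(d+1)^k.$$

**Lemma 4.4.** *Under Assumption 2.1, there are $p_1,p_2,p_3\in V$, depending only on $\theta$ and $\mathcal R$, such that*
$$\begin{aligned}
\mathbb E\big[\operatorname{sgn}F(x)-p_1(x)\big]^2&\le\frac8{K+1}+\frac6{\sqrt k},\\
\mathbb E\big[\operatorname{clip}F(x)-p_2(x)\big]^2&\le\frac{8B^2}{K+1}+\frac{2\,\mathbb EF(x)^2}k,\\
\mathbb E\big|\operatorname{sgn}F(x)-p_3(x)\big|&\le\frac2{K+1}+\frac2{\sqrt q}+e^{-2k/q}.
\end{aligned}$$

*Proof.* Take $p_1(x)=\Pi g_{\tilde r}(u)$, $p_2(x)=\Pi f_{\tilde r}(u)$ and $p_3(x)=\Pi T_{1-2/q}\,g_{\tilde r}(u)$. Each error has a rounding part and a polynomial part.

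By Lemma 4.3, rounding changes the sign with probability at most $1/(K+1)$. For the clipped output, use
$$|\operatorname{clip}\alpha-\operatorname{clip}\beta|=\int_{-B}^B\mathbf 1\{s\text{ separates }\alpha,\beta\}\,ds.\tag{7}$$
The rounding error therefore has mean absolute value at most $2B/(K+1)$. Its magnitude never exceeds $2B$, so its mean square is at most $4B^2/(K+1)$.

The operators $\Pi$ and $T_\rho$ commute with $\mathcal G$, so (6) applies to the polynomial errors. Conditionally on $r$ and $\mathcal R$, these are bounded by Lemma 4.2 with $t=\tilde r$. For $p_2$ we also need
$$\mathbb E[\tilde r^2\gamma]\le\mathbb E[r^2\gamma]\le\mathbb EA(rU)^2=\mathbb EF(rU)^2=\mathbb EF(x)^2.$$
This uses, in order, $\tilde r\le r$, the symmetry of $U$, Theorem 3.1 and equation (6). Combine the two parts using $(\alpha+\beta)^2\le2\alpha^2+2\beta^2$ for $p_1,p_2$, and the triangle inequality for $p_3$. ∎

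### 4.3 The learning algorithm

It remains to fit an element of $V$ to $m$ examples. We use two standard facts from VC theory [25]. First, the classifiers $\{\operatorname{sgn}p:p\in V\}$ have VC dimension at most $\dim V$. Second, for $m$ IID labeled examples, the expected largest gap between training and test error over a class of VC dimension at most $\Delta$ is at most
$$C_0\sqrt{\Delta/m},\tag{8}$$
where $C_0$ is an absolute constant. We apply these facts conditionally on $\theta$ and $\mathcal R$.

**Theorem 4.5.** *Let $0<\varepsilon\le1/2$ and suppose Assumption 2.1 holds. There are learners, given no information about the architecture or the parameter distribution, whose outputs $h$ have the following guarantees.*

*(a) From labels $\operatorname{sgn}F(x)$, the learner achieves $P(h(x)\ne\operatorname{sgn}F(x))\le\varepsilon$ with $d^{O(1/\varepsilon^2)}$ examples and operations.*

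*(b) From labels $F(x)$ with $\mathbb EF(x)^2\le1$, it achieves $\mathbb E|h(x)-F(x)|\le\varepsilon$ at the same cost.*

*(c) From labels $y\in\{\pm1\}$ drawn independently from any conditional distribution given $(x,\theta)$, it achieves*
$$P(h(x)\ne y)\le P(\operatorname{sgn}F(x)\ne y)+\varepsilon.$$
*This uses $d^{O(\varepsilon^{-2}\log(1/\varepsilon))}$ examples and one linear program of that size.*

*All implied constants are absolute.*

*Proof.* (a) Let $\hat p$ be a least squares fit in $V$, and put $h=\operatorname{sgn}\hat p$. A misclassified example has squared residual at least one. So the training error is at most the mean squared residual of $\hat p$, which is at most that of $p_1$. By Lemma 4.4 and (8), the expected test error is at most
$$\frac8{K+1}+\frac6{\sqrt k}+C_0\sqrt{\Delta/m}.$$
Take $K=\lceil24/\varepsilon\rceil$, $k=\lceil324/\varepsilon^2\rceil$ and $m=\lceil9C_0^2\Delta/\varepsilon^2\rceil$.

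(b) Put $B=1/\varepsilon$. Let $\hat p$ be a least squares fit to the clipped labels, and put $h=\operatorname{clip}\hat p$. Against these labels, the mean absolute training error of $h$ is at most the root mean squared residual of $p_2$.

Since $\hat p-s\in V$, we may apply (8) at each level $s$ in (7). The expected gap between test and training error is thus at most $2BC_0\sqrt{\Delta/m}$. Clipping a label changes it by $\max\{|F|-B,0\}\le F^2/(4B)$. By Lemma 4.4 and Jensen's inequality,
$$\mathbb E|h(x)-F(x)|\le\Big(\frac{8B^2}{K+1}+\frac2k\Big)^{1/2}+2BC_0\sqrt{\Delta/m}+\frac\varepsilon4.$$
Take $K=\lceil64/\varepsilon^4\rceil$, $k=\lceil16/\varepsilon^2\rceil$ and $m=\lceil64C_0^2\Delta/\varepsilon^4\rceil$.

(c) We use the method of Kalai et al. [17]. Let $\hat p\in V$ minimize the mean absolute residual, and choose $s\in[-1,1]$ to minimize the training error of $h=\operatorname{sgn}(\hat p-s)$. A uniformly random $s$ misclassifies $(x,y)$ with probability at most $|\hat p(x)-y|/2$. The training error is therefore at most half the mean absolute residual of $p_3$. By the triangle inequality, Lemma 4.4 and (8),
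$$P(h(x)\ne y)\le P(\operatorname{sgn}F(x)\ne y)+\frac1{K+1}+\frac1{\sqrt q}+\frac{e^{-2k/q}}2+C_0\sqrt{\Delta/m}.$$
Take $K=\lceil4/\varepsilon\rceil$, $q=\lceil16/\varepsilon^2\rceil$, $k=\lceil(q/2)\ln(2/\varepsilon)\rceil$ and $m=\lceil16C_0^2\Delta/\varepsilon^2\rceil$.

In all three cases $K$, $\Delta$ and $m$ are $d^{O(k)}$, which gives the stated costs. ∎

Parts (a) and (c) need no margin condition and no moments of the weights or the data.

## 5 Lower bound

The upper bound ignores everything about the network except its symmetry. Nevertheless, its exponent cannot be improved even for the most common initialization. The reason is that an $L$-layer network places variance of order $L^{-2}$ on polynomials of degree at least of order $L^2$. With few examples, this part of the output looks like independent noise, an effect familiar from kernel regression in high dimension [13].

Consider a fully connected network with $L$ hidden layers of width $n$ and zero biases. The weights are independent, $\mathcal N(0,1)$ in the first layer and $\mathcal N(0,2/n)$ in all later layers, including the output. The inputs are uniform on the unit sphere. This is He initialization, scaled so that $\mathbb EF(x)^2=1$, and it satisfies Assumption 2.1.

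Given the hidden layers, the outputs at fixed inputs $x_0,\dots,x_m$ are jointly Gaussian with mean zero. As $n\to\infty$, their conditional covariances converge in probability to $\kappa_L(x_i\cdot x_l)$ [5, 6]. Here $\kappa_L$ is the $L$-fold composition of
$$\kappa(\rho)=\frac{\sqrt{1-\rho^2}+(\pi-\arccos\rho)\rho}{\pi}.$$
We have $\kappa(0)=1/\pi$, $\kappa(1)=1$ and $\kappa'(\rho)=1/2+\arcsin(\rho)/\pi$. So the Taylor coefficients of $\kappa$ are non-negative and sum to one. The same then holds for $\kappa_L(\rho)=\sum_jc_j\rho^j$, and $c_0>0$.

Liang and Tran-Bach studied such coefficients through branching processes [20], and the rate $1-c_0=O(L^{-2})$ is known [15]. We need an explicit bound on their tail.

**Lemma 5.1.** *Let $k=\lceil L^2/135\rceil$ and $\tau^2=\sum_{j\ge k}c_j$. Then $\tau^2\ge1/(3L^2)$.*

*Proof.* Put $\varphi(s)=1-\kappa(1-s)$, whose $L$-fold composition is $\varphi_L(s)=1-\kappa_L(1-s)$. Then $\varphi(0)=0$ and $\varphi'(s)=1-\arccos(1-s)/\pi$. On $[0,1]$ we have $\sqrt{2s}\le\arccos(1-s)\le(\pi/2)\sqrt s$. Integrating gives
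$$s-\tfrac13s^{3/2}\le\varphi(s)\le s-\tfrac3{10}s^{3/2}.$$

The right inequality implies $\varphi(s)^{-1/2}\ge s^{-1/2}+3/20$. Iterating from $s=1$ yields $1-c_0=\varphi_L(1)\le45/L^2$.

The iterates of $\varphi$ decrease, so the left inequality gives $\varphi_L(s)\ge s-Ls^{3/2}/3$. At $s=L^{-2}$ we obtain
$$\frac2{3L^2}\le\varphi_L(s)=\sum_jc_j\big(1-(1-s)^j\big)\le(k-1)s(1-c_0)+\tau^2\le\frac1{3L^2}+\tau^2.\qquad∎$$

**Theorem 5.2.** *Let $k=\lceil L^2/135\rceil$ and suppose*
$$m+1\le\frac{(d/k)^{k/2}}{50L}.$$
*For all sufficiently large $n$, every predictor $h$ computed from $m$ examples $(x_i,F(x_i))$ satisfies*
$$P\big(\operatorname{sgn}h(x)\ne\operatorname{sgn}F(x)\big)\ge\frac1{8L},\qquad\mathbb E|h(x)-F(x)|\ge\frac1{8L}.$$
*This holds even if the learner knows the parameter distribution and has unlimited time.*

*Proof.* Let $x_0$ be the test input. Splitting the series for $\kappa_L$ at degree $k$ writes the limiting covariance matrix as $Q+\tau^2R$. Both $Q$ and $R$ are positive semidefinite by the Schur product theorem, and
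$$Q_{ii}=1-\tau^2,\qquad R_{ii}=1,\qquad|R_{il}|\le|x_i\cdot x_l|^k.$$
For $i\ne l$,
$$\mathbb E(x_i\cdot x_l)^{2k}=\frac{1\cdot3\cdots(2k-1)}{d(d+2)\cdots(d+2k-2)}\le(k/d)^k.$$
Hence the Frobenius norm $\delta=\|R-I\|_F$ satisfies $\mathbb E\delta\le(m+1)(k/d)^{k/2}\le1/(50L)$.

Define surrogate outputs $Y_i=S_i+\tau Z_i$ for $0\le i\le m$. Given the inputs, $S\sim\mathcal N(0,Q)$ and $Z\sim\mathcal N(0,I)$ are independent. We compare these with the true outputs in total variation.

Fix inputs with $\delta\le1/2$, and let $\lambda_i$ be the eigenvalues of $R-I$. The Kullback–Leibler divergence of $\mathcal N(0,R)$ from $\mathcal N(0,I)$ is
$$\tfrac12\sum_i\big(\lambda_i-\ln(1+\lambda_i)\big)\le\delta^2/2.$$
By Pinsker's inequality, their total variation distance is at most $\delta/2$. Scaling by $\tau$ and adding $S$ cannot increase it. Moreover, $Q+\tau^2R$ is nonsingular. Convergence of the conditional covariances therefore implies that the true outputs converge to $\mathcal N(0,Q+\tau^2R)$ in total variation.

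For inputs with $\delta>1/2$, the distance is at most $1<2\delta$. Averaging over the inputs and using bounded convergence, the limit superior of the distance is at most $2\,\mathbb E\delta\le1/(25L)$. So for all large $n$, the true and surrogate joint distributions of inputs and outputs are within $1/(20L)$.

In the surrogate model, give the learner $S_0$ as well. The variable $Z_0$ is independent of everything it sees. The best guess for $\operatorname{sgn}Y_0$ is then $\operatorname{sgn}S_0$. Since $S_0$ and $Y_0$ have correlation $\sqrt{1-\tau^2}$, this guess fails with probability $\arcsin(\tau)/\pi\ge\tau/\pi$. By Lemma 5.1, the true classification error is at least
$$\frac1{\sqrt3\,\pi L}-\frac1{20L}>\frac1{8L}.$$

Similarly, any real prediction misses $Y_0$ by at least $\tau/2$ with probability at least $P(|Z_0|\ge1/2)>0.61$. In the true model this probability is at least $0.56$. The expected absolute error is therefore at least $0.28\tau>1/(8L)$. ∎

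## 6 Tightness of the bounds

We now combine the two bounds, then examine what the hypotheses contribute.

### 6.1 Tightness of the exponent

Let $M(d,\varepsilon)$ be the least number of examples with which some learner meets guarantee (a) of Theorem 4.5 for every network and distribution in the Euclidean case of Assumption 2.1.

**Theorem 6.1.** *There are absolute constants $c,C,\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$ and $d\ge\varepsilon^{-4}$,*
$$d^{\,c/\varepsilon^2}\le M(d,\varepsilon)\le d^{\,C/\varepsilon^2}.$$
*The same bounds hold for guarantee (b), and for running time in place of the number of examples.*

*Proof.* The upper bounds are Theorem 4.5. For the lower bounds, take $L=\lfloor1/(9\varepsilon)\rfloor$ in Theorem 5.2. Then $1/(8L)>\varepsilon$, $k=\Theta(\varepsilon^{-2})$ and $k\le\varepsilon^{-2}\le\sqrt d$. A successful learner must therefore have $m+1>d^{k/4}/(50L)$. Since $L\le\sqrt{135k}$, this forces $m\ge d^{k/8}$ once $\varepsilon_0$ is small enough. Each example read costs at least one operation. ∎

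### 6.2 Biased signs

One random bit per neuron suffices to make an adversarial network learnable. The bit must be fair.

**Theorem 6.2.** *Suppose an adversary chooses a network, and each neuron is then flipped independently with a fixed probability $p\ne1/2$. Learning the sign to expected error $1/4$ under the uniform distribution on the cube, for networks of every size, requires at least $2^{d-1}$ examples.*

*Proof.* Every function from the cube to $\{\pm1\}$ is computed by some network. Replace each of its neurons by $n$ copies. After flipping, copies with common input $t$ have average output $\bar z=(t+\bar\xi|t|)/2$, where $\bar\xi\to\mu=1-2p\ne0$ in probability. Hence
$$\frac{\bar z-(1-\mu)t/2}{\mu}\longrightarrow\max\{t,0\}.$$
The left side is affine in the input and in the neurons computed so far, so equation (1) allows later neurons to use it in place of the original one. By induction, the flipped network has the chosen sign on the whole cube with probability tending to one.

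Now choose the function uniformly at random. From $m$ examples, any learner for a uniformly random function has expected error at least $\frac12(1-m2^{-d})$. This exceeds $1/4$ when $m<2^{d-1}$. ∎

### 6.3 Data without symmetry

The group $\mathcal G$ was needed for a cost polynomial in $d$. Flip symmetry alone still gives a sample complexity independent of the network size. We use a theorem of Chazelle and Welzl [3]: for $d\ge2$, any $m$ points in $\mathbb R^d$ have a spanning tree in which every halfspace contains exactly one endpoint of at most $C_dm^{1-1/d}$ edges.

**Theorem 6.3.** *Let $\theta$ be flip-symmetric, and let the inputs be IID from any distribution on $\mathbb R^d$, independently of $\theta$. From $m$ examples, $\operatorname{sgn}F$ can be predicted with error at most $(C_d+1)(m+1)^{-1/d}$.*

*Proof.* Build and root such a tree on the set of training and test inputs, by a rule depending only on that set. If the test input occurs in the training data, copy its label. Otherwise copy the label of its parent, guessing at the root.

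By exchangeability, the error probability is at most $(1+\mathbb EX)/(m+1)$, where $X$ counts the edges whose endpoints have different labels. The tree is independent of $\theta$. Applying (3) to each edge bounds $\mathbb EX$ by the expected number of edges cut by $\{A>0\}$, which is at most $C_d(m+1)^{1-1/d}$. ∎

## 7 Implications for other architectures

### 7.1 Residual networks and skip connections

A sequence of blocks $x\mapsto x+W'\max\{Wx+b,0\}$ takes the form (1) once the sums are expanded. Negating a row of $W$, its bias and the matching column of $W'$ flips one neuron. Independent symmetric parameters are therefore flip-symmetric, however the residual branches are scaled. If the input enters through an independent matrix of IID centered Gaussians, Theorem 4.5 applies to every data distribution on $\mathbb R^d$.

### 7.2 Other nonlinearities

The upper bounds hold for every activation $\alpha t+\beta|t|$, including the leaky ReLU. The two rules of Section 3 become $\alpha t+\xi\beta|t|$ and $(\alpha+\xi\beta)t$, and the proofs are unchanged. Sign activations and centered rectifiers do not have this form, so there is no conflict with the hardness results of [1, 10]. At constant depth, [8] covers Lipschitz activations that our argument does not.

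### 7.3 Convolutional networks

With shared weights, a flip acts on every position of a channel at once. The two resulting outputs need not be the maximum and minimum of the two linearized outputs. Our proof therefore does not cover convolutional networks.

## 8 Conclusions

The cost of learning random ReLU networks of unrestricted size to expected error $\varepsilon$ is $d^{\Theta(1/\varepsilon^2)}$, for small $\varepsilon$ and $d\ge\varepsilon^{-4}$. The upper bound comes from extending the symmetry behind neuron death from one input to two. The lower bound is attained by ordinary He-initialized networks of depth proportional to $1/\varepsilon$.

Two quantitative questions remain. With arbitrary label noise, our exponent has an extra factor of $\log(1/\varepsilon)$. Also, our lower bound uses very wide networks, so it does not exclude a learner for Gaussian networks that is polynomial in both $1/\varepsilon$ and the network size.
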